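# The Price of Path Independence in Multi-step Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step distributional RL relies on path-dependent TD errors, which carry the sum of all rewards seen since the updated state. Tang et al. (2022) argued from numerical counterexamples that this dependence is indispensable. We determine how much can be achieved without it. Let $H=1/(1-\gamma)$. On a coarse grid of $m+1$ atoms, one of their non-convergent operators becomes a contraction with the same factor as distributional Retrace. Categorical TD($\lambda$) with ordinary eligibility traces and linear features converges on-policy whenever $(\gamma\lambda)^2+m/H\le1$. Our main result concerns the fixed point. If the features approximate the return distributions within squared Cramér error $\varepsilon$, the best worst-case error among all path-independent methods is $\Theta(\min\{H\varepsilon,\,H^{2/3}\varepsilon^{1/3}\})$, and categorical TD($\lambda$) attains it. Remembering $n$ consecutive rewards divides the first term by $n$ and leaves the second unchanged. We also show that the best worst-case Wasserstein error after $k$ path-independent sweeps is $\Theta(\gamma^k\max\{1,H/(k+1)\})$.

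## 1 Introduction

Eligibility traces give value-based reinforcement learning (RL) the two benefits of multi-step learning at almost no cost. A single vector records which features were recently active, and each new TD error is applied along it [2]. The resulting operator contracts faster than the one-step operator, and with function approximation its fixed point has a better error guarantee [3].

For return distributions, Tang et al. [1] found an obstacle. Their distributional Retrace operator shifts each TD error by the rewards collected since the updated state, so its backward view stores one partial return per past time step. They tried two operators that omit the shift, and observed that both fail to converge on a one-state problem. They concluded that multi-step distributional learning requires path dependence. Two failures, however, do not tell us what the whole class can do. How much of the benefit of multi-step learning is available to methods that never look at past rewards?

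We show that a part of each benefit is available, and we determine that part up to universal constants. Rewards lie in $[0,1]$ and $H=1/(1-\gamma)$ throughout.

**Convergence without path dependence.** When the atoms of a categorical distribution are far apart, a Bellman back-up leaves most of the mass in place. This mass absorbs the negative terms created by ordinary traces. We obtain a path-independent off-policy contraction (Section 3), and a convergent backward-view algorithm with a sharp stability threshold (Section 4.1).

**The optimal fixed point.** We find the minimax approximation error of methods whose updates involve at most $n$ consecutive rewards, for every $n\le H$ (Section 4.3). Suppose, for example, that the features permit squared Cramér error $1$. The best guarantee is then of order $H$ from single transitions, of order $H^{2/3}$ with path-independent traces, and of order $1$ with path-dependent TD errors.

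**The optimal speed.** No path-independent scheme, linear or not, improves on the asymptotic rate $\gamma$ of the one-step operator. During the first $H$ sweeps, however, the error can fall as $H/k$. The optimal scheme is built from the second non-convergent operator of [1] (Section 5).

All proofs are in the appendix.

## 2 Background

Consider a finite MDP with discount $\gamma\in(0,1)$ and finitely many reward values in $[0,1]$. The reward $R_t$ and the next state $X_{t+1}$ may be dependent given $(X_t,A_t)$. Let $\eta^\pi(x,a)$ be the law of the return $\sum_t\gamma^tR_t\in[0,H]$ under the target policy $\pi$. Data come from a behavior policy $\mu$ whose support contains that of $\pi$, and $\rho_t=\pi(A_t|X_t)/\mu(A_t|X_t)$.

### 2.1 Distributional reinforcement learning

For a signed measure $\nu$ on $[0,H]$, let $S_\nu(z)=\nu((z,\infty))$ be its survival function, and put $\|\nu\|_p=\|S_\nu\|_{L^p[0,H]}$ for $1\le p<\infty$. Between distributions, $\|\nu-\nu'\|_1$ is the Wasserstein distance $W_1$ and $\|\nu-\nu'\|_2$ is the Cramér distance. Write $\mathrm b_{r,s}(z)=r+sz$. On measures of total mass zero, the pushforward $(\mathrm b_{r,s})_\#$ multiplies $\|\cdot\|_p^p$ by $s$.

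The categorical representation [5] uses the atoms $z_i=iH/m$ for $0\le i\le m$. The projection $\Pi_{\mathcal C}$ splits each point mass between its two neighboring atoms, preserving the mean. Equivalently, it averages $S_\nu$ over each of the $m$ cells. It is therefore a non-expansion in every $\|\cdot\|_p$, and an orthogonal projection for $p=2$ [6]. We write $B_r=\Pi_{\mathcal C}(\mathrm b_{r,\gamma})_\#$, and $\mathcal T^\pi$ for the one-step distributional Bellman operator.

### 2.2 Path-dependent and path-independent operators

With $\eta(x,A^\pi)=\sum_a\pi(a|x)\eta(x,a)$, the distributional TD error is
$$\Delta_t=(\mathrm b_{R_t,\gamma})_\#\eta(X_{t+1},A^\pi)-\eta(X_t,A_t).$$
Take trace coefficients $c_t=c(X_t,A_t)\in[0,\rho_t]$ as in [4], and let $c_{1:t}=c_1\cdots c_t$ and $G_{0:t-1}=\sum_{s<t}\gamma^sR_s$. Tang et al. [1] consider three operators:
$$\begin{aligned}
\mathcal R\eta(x,a)&=\eta(x,a)+\mathbb E_\mu\Big[\sum_{t\ge0}c_{1:t}\,(\mathrm b_{G_{0:t-1},\gamma^t})_\#\Delta_t\Big],\\
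\widetilde{\mathcal R}\eta(x,a)&=\eta(x,a)+\mathbb E_\mu\Big[\sum_{t\ge0}c_{1:t}\,\gamma^t\Delta_t\Big],\\
\overline{\mathcal R}\eta(x,a)&=\eta(x,a)+\mathbb E_\mu\Big[\sum_{t\ge0}c_{1:t}\,(\mathrm b_{0,\gamma^t})_\#\Delta_t\Big].
\end{aligned}$$
The first is distributional Retrace. It is $\beta^{1/p}$-contractive in $\max_{x,a}\|\cdot\|_p$, where
$$\beta=1-\frac1H\min_{x,a}\sum_{t\ge0}\gamma^t\,\mathbb E_\mu[c_{1:t}]\le\gamma .$$
The other two are *path-independent*: their $t$-th terms do not involve $R_0,\dots,R_{t-1}$. These are the operators found not to converge in [1].

## 3 Path-independent multi-step distributional reinforcement learning

In one step, a back-up moves an atom by at most $1$, which is $v=m/H$ grid cells. Our results rest on the following identity for grids with $v\le1$.

**Lemma 1. (Lazy decomposition)** Let $m\le H$ and $J_r=\Pi_{\mathcal C}(\mathrm b_{rH/m,\,1-1/m})_\#$. On signed measures supported on the grid,
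$$B_r=(1-v)I+vJ_r\qquad\text{for every }r\in[0,1].$$

Thus the categorical back-up ignores the reward with probability $1-v$. Otherwise, it performs the back-up of a problem with horizon $m$. Until a reward has been used, there is no partial return to remember. This suggests that a trace which decays at least as fast as $(1-v)^t$ needs no path dependence.

**Proposition 2. (Contraction)** Let $m\le H$ and $0\le\gamma c_t\le(1-v)\rho_t$. Then $\Pi_{\mathcal C}\widetilde{\mathcal R}$ maps tables of categorical probability distributions to tables of the same kind, and is $\beta^{1/p}$-contractive in $\max_{x,a}\|\cdot\|_p$. Its fixed point is the fixed point $\eta_{\mathcal C}$ of $\Pi_{\mathcal C}\mathcal T^\pi$, and $W_1(\eta_{\mathcal C}(x,a),\eta^\pi(x,a))\le H/\sqrt m$ for all $(x,a)$.

The contraction factor is the one proved in [1] for the path-dependent operator with the same traces. On-policy, the choice $\gamma c_t=1-v$ gives $\beta=1-1/m$, whatever the horizon. With $\gamma=0.999$ and 51 atoms, this is $0.98$.

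## 4 Approximate path-independent learning

From now on we work on-policy and absorb the action into the state. We thus have a finite Markov reward process (MRP), which we assume has a stationary distribution $d$ of full support. Let $\|\eta\|_d^2=\sum_xd(x)\|\eta(x)\|_2^2$.

Let $\phi:\mathcal X\to\mathbb R^D$ be linearly independent features whose span contains the constants. The linear model consists of the tables of unit-mass signed measures with $S_{\eta(x)}(z)=\phi(x)^\top w(z)$. The orthogonal projection $\Pi_\phi$ onto this model is least-squares regression at each $z$. The *feature error* is
$$\varepsilon_\phi=\|\eta^\pi-\Pi_\phi\eta^\pi\|_d^2\in[0,H].$$

### 4.1 Categorical TD($\lambda$) with ordinary traces

For $W\in\mathbb R^{D\times m}$, let $\eta_W(x)$ be the categorical measure of unit mass whose survival function takes the values $W^\top\phi(x)$ on the $m$ cells. Let $s_t\in\mathbb R^m$ list the survival values of $\Pi_{\mathcal C}\Delta_t$, computed with $\eta_{W_t}$. *Categorical TD($\lambda$)* starts from $e_{-1}=0$ and performs
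$$e_t=\gamma\lambda\,e_{t-1}+\phi(X_t),\qquad W_{t+1}=W_t+\alpha_t\,e_ts_t^\top .$$
It stores one trace vector and no past rewards. For $\lambda=0$ it is the one-step algorithm studied in [9]; see also [8]. Its *mean dynamics* are $\dot W=\mathbb E[e_ts_t^\top]$, with the expectation taken along the stationary trajectory.

**Theorem 3. (Stability threshold)** Write $\kappa=\gamma\lambda$ and $v=m/H$.

(a) Suppose $\kappa^2+v\le1$. For every MRP and all features, the mean dynamics have a unique equilibrium $W^\star$, and the Frobenius distance to $W^\star$ never increases. If the chain is irreducible and aperiodic, and the step sizes are deterministic and nonnegative with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, then $W_t\to W^\star$ almost surely.

(b) Fix $\kappa\in(0,1)$ and $v\in(0,1]$ with $\kappa^2+v>1$. There are a constant $c>0$ and an irreducible aperiodic MRP with one-hot features such that, for all large $m$ and $H=m/v$, the mean dynamics amplify some initial error by a factor of at least $e^{cm}$.

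### 4.2 Quality of the fixed point

Write $\eta_{m,\lambda}=\eta_{W^\star}$. For $\lambda=0$ the fixed point exists for every $m$, and the standard analysis [6, 7, 9] gives
$$\|\eta_{m,0}-\eta^\pi\|_d^2\le H\varepsilon_\phi+H^2/m. \tag{1}$$
Any distribution on $[0,H]$ has error at most $H$, so (1) says nothing when $\varepsilon_\phi\ge1$ or $m\le H$. Ordinary traces replace the amplification factor $H$ by a multiple of $m$.

**Theorem 4. (Fixed point quality)** If $m\le H$ and $\gamma\lambda=1-m/H$, then
$$\|\eta_{m,\lambda}-\eta^\pi\|_d^2\le12\,m\,\varepsilon_\phi+10^4\,\frac H{\sqrt m}.$$

The difficulty is to keep the factor $m$ out of the second term. The features approximate $\eta^\pi$, but nothing is assumed about how well they approximate $\eta_{\mathcal C}$, and the usual contraction argument would amplify the discretization error. We compare instead with a smoothed copy of $\eta^\pi$, which the features approximate well and which nearly solves the categorical Bellman equation.

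Balancing the two terms gives $m\approx(H/\varepsilon_\phi)^{2/3}$ and an error of order $H^{2/3}\varepsilon_\phi^{1/3}$. The cube root might look like a defect of the categorical representation. We show next that no other representation removes it.

### 4.3 The minimax error

**Definition 5. (Reward memory)** Along the two-sided stationary trajectory, let $\mathcal L_n$ be the joint law of
$$\big((\phi(X_t))_{t\in\mathbb Z},\;R_0,\dots,R_{n-1}\big).$$
A *method with reward memory $n$* is any rule that maps $\mathcal L_n$ to a predictor $\phi(x)\mapsto\widehat\eta(\phi(x))$. It is *path-independent* if $n=1$.

The definition covers the fixed point of any expected update that is a sum of terms, each depending on the features and on at most $n$ consecutive rewards. Traces may have unlimited length, be operator-valued, and depend on the whole feature path. The predictor may be nonlinear and may use any representation. Fitted versions of $\widetilde{\mathcal R}$ and $\overline{\mathcal R}$ have memory $1$. Distributional Retrace truncated to $n$ rewards has memory $n$.

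Define
$$\mathcal E_n(H,\varepsilon)=\inf_{\text{methods with memory }n}\ \ \sup_{\text{MRPs and features with }\varepsilon_\phi\le\varepsilon}\ \|\widehat\eta-\eta^\pi\|_d^2 .$$

**Theorem 6. (Price of path independence)** There are universal constants $c,C>0$ such that, for all $H\ge2$, $1\le n\le H$ and $0<\varepsilon\le H$,
$$c\,\min\Big\{\frac{H\varepsilon}n,\;H^{2/3}\varepsilon^{1/3}\Big\}\ \le\ \mathcal E_n(H,\varepsilon)\ \le\ C\,\min\Big\{\frac{H\varepsilon}n,\;H^{2/3}\varepsilon^{1/3}\Big\}.$$
The upper bound is attained by categorical TD($\lambda$) applied to $n$-step transitions, for suitable $m$ and $\lambda$.

For $n=1$ the two regimes meet at $\varepsilon=H^{-1/2}$. Below this level, no path-independent method improves on one-step learning by more than a constant factor. Above it, ordinary traces are optimal, and reward memory brings no further gain in order until $n$ exceeds $H^{1/3}\varepsilon^{2/3}$.

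By comparison, $\Pi_\phi\mathcal R$ with $c_t=1$ has error exactly $\varepsilon_\phi$. Matching this up to a constant requires memory of order $H$, unless $\varepsilon$ is itself of order $H$. There is no such gap in value-based RL, where TD(1) is path-independent and finds the best linear fit [3].

The next result confirms that the gain in Theorem 4 needs the traces, and cannot come from a better treatment of single transitions.

**Proposition 7. (Traces are needed)** Let $H\ge2$. Any rule that uses only the law of $(\phi(X_0),R_0,\phi(X_1))$ has error at least $cH$ on some problem with $\varepsilon_\phi\le1$, for a universal constant $c>0$.

## 5 The speed of path-independent learning

We now turn to the other benefit of multi-step learning, in the tabular setting.

**Definition 8. (Path-independent sweeps)** A *$k$-sweep scheme* keeps an entry $\theta_j(x)$, from an arbitrary set, at each state. The initial entry $\theta_0(x)$ is the same at all states, and
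$$\theta_{j+1}(x)=F_j\Big(\theta_j(x),\ \big(\mathrm{Law}(\theta_j(X_t),R_t,\theta_j(X_{t+1})\mid X_0=x)\big)_{t\ge0}\Big).$$
The output is $\widehat\eta(x)=F(\theta_k(x))$. The maps $F_j$ and $F$ are arbitrary, but do not depend on the MRP except through $\gamma$.

This includes $\widetilde{\mathcal R}$ and $\overline{\mathcal R}$ with $c_t=\lambda$, combined with any projections, step-size schedules or momentum. States are seen only through their entries. Some such restriction is needed, since with state names as entries one sweep would reveal the model.

**Theorem 9. (Optimal speed)** Let $H\ge2$ and $k\ge0$. The best worst-case value of $\max_x\|\widehat\eta(x)-\eta^\pi(x)\|_1$ over $k$-sweep schemes lies between
$$\frac1{16}\,\gamma^k\max\Big\{1,\frac H{k+1}\Big\}\qquad\text{and}\qquad2\pi\,\gamma^k\max\Big\{1,\frac H{k+1}\Big\}.$$

The one-step operator has worst-case error of order $H\gamma^k$, whereas $\mathcal R$ with $c_t=1$ is exact after one sweep. Path-independent schemes therefore gain a factor of order $\min\{k+1,H\}$ over one-step learning, and no more. In this sense path dependence is indeed indispensable. The upper bound comes from a property of $\overline{\mathcal R}$ that holds whether or not its iterates converge.

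**Lemma 10. (One moment per sweep)** On-policy with $c_t=1$, the first $k$ moments of $\overline{\mathcal R}^k\eta_0(x)$ equal those of $\eta^\pi(x)$, for every $\eta_0$ and $x$.

## 6 Discussions

**Multi-step distributional methods.** Reactor [11], SR($\lambda$) [12], distributional Retrace [1] and distributional Q($\lambda$) [10] all use partial returns. The last of these papers also considers an alternative construction and finds its guarantees weaker. We are not aware of earlier bounds for path-independent methods as a class.

**Linear function approximation.** The convergence and error analyses in [7, 9] are for one-step updates, with amplification factor $H$. Our proofs follow the general plan of [3]. For value functions, Mou et al. [13] show that error amplification can be unavoidable when learning from single transitions. Proposition 7 is a simple statement of the same kind.

**Numerical schemes.** The ratio $v$ is a Courant number, and our trace conditions are analogues of the Courant–Friedrichs–Lewy condition [14]. Lemma 1 is a form of uniformization [15]. Comparing a scheme with a smoothed exact solution is a classical device for monotone schemes [16].

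**Moments.** The moments of the return satisfy a triangular system of Bellman equations [17, 18], and Lemma 10 says that $\overline{\mathcal R}$ solves it by forward substitution. Matching $k$ moments is known to give Wasserstein error $O(H/k)$ [19], a fact used for distributional RL in [20]. The new content of Theorem 9 is that this route is optimal. Its lower bound uses a parity construction in the spirit of [21].

**Limitations.** Propositions 2 and Theorems 3(a) and 4 require a grid that covers $[0,H]$ with spacing at least the reward range. The truncated supports used by C51 do not satisfy this. Theorem 3(b) shows exponential amplification, and does not assert divergence. Theorems 6 and 9 concern expected updates and ignore sampling error. The optimal $m$ in Theorem 6 depends on $\varepsilon$, and we have not optimized the constants.

## 7 Conclusion

Multi-step distributional learning can converge without path-dependent TD errors, provided the trace length is matched to the resolution of the representation. What is lost is accuracy and speed, and both losses are now known up to constants. Open directions include the corresponding rates with finite samples, and the power of updates that combine a few rewards from non-consecutive time steps.

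# Appendices

## A Proofs for Section 3

**Proof of Lemma 1.** Fix an atom $z$ and let $u=r-z/H\in[-1,1]$. Then
$$r+\gamma z=z+u,\qquad rH/m+(1-1/m)z=z+u/v .$$
Both points lie in $[0,H]$. The grid spacing is $1/v\ge1$, so both lie in the cell adjacent to $z$ in the direction of $u$. On that cell $y\mapsto\Pi_{\mathcal C}\delta_y$ is affine, and $z+u=(1-v)z+v(z+u/v)$. This proves the identity for $\delta_z$, and linearity gives the rest. ∎

We will use that, for $f$ of total mass zero,
$$\|J_rf\|_p^p\le(1-1/m)\|f\|_p^p. \tag{2}$$

**Proof of Proposition 2.** Let $\mathcal G=\Pi_{\mathcal C}\widetilde{\mathcal R}$ and $w_t=\gamma^tc_{1:t}$. Since $\mathbb E_\mu w_t\le(1-v)^t$, the series converges absolutely and can be regrouped. For a categorical table $\eta$,
$$\mathcal G\eta(x,a)=\sum_{t\ge0}\mathbb E_\mu\Big[w_t\big(B_{R_t}\eta(X_{t+1},A^\pi)-\gamma c_{t+1}\eta(X_{t+1},A_{t+1})\big)\Big].$$
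Apply Lemma 1 and average over $A_{t+1}$. With $q(y,a')=(1-v)\pi(a'|y)-\gamma c(y,a')\mu(a'|y)\ge0$, we get
$$\mathcal G\eta(x,a)=\sum_{t\ge0}\mathbb E_\mu\Big[w_t\Big(vJ_{R_t}\eta(X_{t+1},A^\pi)+\sum_{a'}q(X_{t+1},a')\,\eta(X_{t+1},a')\Big)\Big]. \tag{3}$$
The weights are nonnegative. They sum to one because TD errors have zero mass. Hence $\mathcal G\eta(x,a)$ is a probability distribution.

The terms containing $J$ have total weight $vh$, where $h=\sum_t\mathbb E_\mu w_t$. By (2) and convexity of $\|\cdot\|_p^p$,
$$\|\mathcal G\eta(x,a)-\mathcal G\eta'(x,a)\|_p^p\le(1-vh/m)\max_{y,a'}\|\eta(y,a')-\eta'(y,a')\|_p^p,$$
and $1-vh/m=1-h/H\le\beta$. At $\eta_{\mathcal C}$, each $\Pi_{\mathcal C}\Delta_t$ has mean zero given the history up to $(X_t,A_t)$. So $\eta_{\mathcal C}$ is the fixed point.

Finally, $B_r\delta_z$ is the law of $r+\gamma z$ plus a mean-zero rounding error of variance $|u|(H/m-|u|)\le H/m$, with $u$ as in the previous proof. Let $M=\max_{x,a}W_2^2(\eta_{\mathcal C}(x,a),\eta^\pi(x,a))$. Couple the two Bellman equations by using the same transition and an optimal coupling at the next state-action pair. This gives $M\le\gamma^2M+H/m$, so $M\le H^2/m$. The claim follows from $W_1\le W_2$. ∎

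## B Proof of Theorem 3

**Part (a).** The mean update is affine in $W$; write its linear part as $-\mathsf AW$. Let $f_t$ be the zero-mass categorical measure with survival values $W^\top\phi(X_t)$, and let $y_t=\sum_{s\le t}\kappa^{t-s}f_s$ along the stationary trajectory. In the inner product of $\|\cdot\|_2$,
$$\frac Hm\langle W,\mathsf AW\rangle_F=\mathbb E\langle y_t,\,f_t-B_{R_t}f_{t+1}\rangle .$$
Put $N=\mathbb E\|f_t\|_2^2$ and $M=\mathbb E\|y_t\|_2^2$. From $y_{t+1}=\kappa y_t+f_{t+1}$ and stationarity,
$$2\kappa\,\mathbb E\langle y_t,f_{t+1}\rangle=(1-\kappa^2)M-N,\qquad2\,\mathbb E\langle y_t,f_t\rangle=(1-\kappa^2)M+N .$$
Since $\kappa^2\le1-v$, Lemma 1 gives $B_r=\kappa^2I+(1-\kappa^2)B_r'$. Here $B_r'$ is a convex combination of $I$ and $J_r$, with weight $v/(1-\kappa^2)$ on $J_r$. By (2), $\|B_r'f\|_2\le g\|f\|_2$ with $g^2=1-1/(H(1-\kappa^2))$. Cauchy–Schwarz now yields
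$$\begin{aligned}\frac Hm\langle W,\mathsf AW\rangle_F&\ge\frac{(1-\kappa^2)M+N}2-\kappa\,\frac{(1-\kappa^2)M-N}2-(1-\kappa^2)g\sqrt{MN}\\&=\frac{1+\kappa}2\Big[\big((1-\kappa)\sqrt M-g\sqrt N\big)^2+(1-g^2)N\Big]\ \ge\ \frac N{2H(1-\kappa)} .\end{aligned}$$
The features are linearly independent, so $N>0$ for $W\ne0$. Thus $\mathsf A$ is positive definite, which proves the claims about the mean dynamics.

For the sample-based algorithm we use [22, Proposition 4.8]. It concerns $W_{t+1}=W_t+\alpha_t(\mathsf b(Y_t)-\mathsf A(Y_t)W_t)$, with step sizes as in the theorem and a Markov process $Y_t$ that has an invariant law. It gives almost sure convergence to the equilibrium under three conditions:

- the coefficients $\mathsf A(\cdot)$ and $\mathsf b(\cdot)$ are bounded;
- the stationary mean of $\mathsf A(Y_t)$ is positive definite;
- the means of both coefficients given $Y_0$ converge geometrically to their stationary means, uniformly in $Y_0$.

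Take $Y_t=(e_t,X_t,R_t,X_{t+1})$, with $\|e_t\|\le\max_x\|\phi(x)\|/(1-\kappa)$. The first two conditions hold. For the third, note that the coefficients are linear in $e_t$. Removing the contributions to $e_t$ from before time $t/2$ changes them by $O(\kappa^{t/2})$. What remains is a bounded function of the trajectory after time $t/2$, whose law is geometrically close to stationary.

**Part (b).** Take zero rewards and a lazy directed cycle with transition matrix $P$, to be chosen below. The stationary distribution is uniform. Up to a rescaling of time, the error obeys $\dot f=-Af$. On the complex eigenspace of $P$ with eigenvalue $\zeta\neq0$, we have $A=(1-\kappa\zeta)^{-1}(I-\zeta B_0)$, and so
$$sI+A=\frac\zeta{1-\kappa\zeta}(\xi I-B_0),\qquad\xi=\frac{1+s}\zeta-s\kappa .$$
In survival coordinates, $(B_0S)_i=(1-v_i)S_i+v_iS_{i+1}$ for $0\le i<m$, where $v_i=v(i+1)/m$ and $S_m=0$. When $\xi I-B_0$ is invertible, the $(j,m-1)$ entry of its inverse is therefore
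$$\frac1v\prod_{i=j}^{m-1}\frac{v_i}{\xi-1+v_i}. \tag{4}$$

Let $h(y)=|1+\mathrm iy|-|1-v+\mathrm i\kappa y|$. If $v<1$, then $h(y)=v+\frac{y^2}2\big(1-\frac{\kappa^2}{1-v}\big)+O(y^4)$. If $v=1$, then $h(y)=1-\kappa y+O(y^2)$. In both cases $0<h(y)<v$ for some small $y>0$. Take $s=\mathrm iy$, and choose $|\zeta|=1$ so that $(1+s)/\zeta$ and $1-v+s\kappa$ have the same argument. Then $|\xi-1+v|=h(y)<v$.

This strict inequality survives small changes in $s$ and $\zeta$. We may thus assume that $\operatorname{Re}s>0$, and that $\zeta$ is an eigenvalue of a long cycle with small positive laziness. By continuity, there are $\theta>1$ and $a\in(0,1)$ with $v'\ge\theta|\xi-1+v'|$ for all $v'\in[(1-a)v,v]$. None of these choices depends on $m$. For $j=\lceil(1-a)m\rceil$, the entry (4) has modulus at least $\theta^{am-1}$.

Let $\Lambda=\sup_{t\ge0}\|e^{-tA}\|$. If $\Lambda$ is finite, then $(sI+A)^{-1}=\int_0^\infty e^{-st}e^{-tA}\,dt$ exists and has norm at most $\Lambda/\operatorname{Re}s$. In either case, $\Lambda\ge c'\theta^{am}$ with $c'>0$ independent of $m$. A real matrix has the same spectral norm over $\mathbb R$ and $\mathbb C$, so the amplification occurs for a real initial error. ∎

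## C Proof of Theorem 4

Let $\sigma=H/\sqrt m$.

**Lemma 11. (Smoothing)** Let $m\le H$. There is a Markov kernel $K$ from $[0,H]$ to the grid such that, for every distribution $\nu$, every zero-mass measure $f$ and every $r\in[0,1]$:

1. $\|K\nu-\nu\|_2^2\le2\sigma$;
2. $\|Kf\|_2^2\le3\|f\|_2^2$;
3. $\|B_rK\nu-K(\mathrm b_{r,\gamma})_\#\nu\|_2\le34\sqrt\sigma/H$.

*Proof.* Let $w=\sqrt m$. Define $\chi(y)=1-3(y/w)^2+2(y/w)^3$ on $[0,w]$, with $\chi=1$ to the left and $\chi=0$ to the right. Then $\chi$ is nonincreasing, $|\chi'|\le3/(2w)$, and $\chi'$ is $(6/m)$-Lipschitz. For $g\in[0,H]$ put
$$c(g)=(m-w)g/H,\qquad k_i(g)=\chi(i-c(g)).$$
Since $k_{-1}=1$ and $k_m=0$, the masses $p_i=k_{i-1}(g)-k_i(g)$, $0\le i\le m$, define a categorical distribution $K\delta_g$. Its survival values are $k_i(g)$, and $p_i\le3/(2w)$.

If $p_i\ne0$, then $c(g)<i<c(g)+w+1$. Since $mg/H\in[c(g),c(g)+w]$, this implies
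$$|i/m-g/H|\le2/w. \tag{5}$$

(1) By (5), $K$ moves mass by at most $2\sigma$. Between distributions, $\|\cdot\|_2^2\le\|\cdot\|_1$.

(2) The survival values of $Kf$ are $\int_0^Hk_i'(g)S_f(g)\,dg$, where $k_i'\ge0$ and $\int k_i'\le1$. At most $w+1\le2w$ of the $k_i'(g)$ are nonzero, so $\frac Hm\sum_ik_i'(g)\le3$. By Cauchy–Schwarz,
$$\|Kf\|_2^2\le\frac Hm\sum_i\int k_i'S_f^2\le3\|f\|_2^2 .$$

(3) By convexity we may take $\nu=\delta_g$. Fix a cell $i$ and put
$$y=i-c(g),\qquad\bar p=-\chi'(y),\qquad u=r-g/H,\qquad u_i=r-i/m .$$
The operator $B_r$ moves a fraction $v|u_i|$ of the mass at atom $i$ one atom in the direction of $u_i$. It therefore changes the $i$-th survival value by $v(u_i^+p_i-u_{i+1}^-p_{i+1})$. Both $p_i$ and $p_{i+1}$ are within $6/m$ of $\bar p$. By (5), $|u_j-u|\,p_j\le3/m$ for every $j$. Since $|u|\le1$, the change is within $12v/m$ of $vu\bar p$.

On the other hand, $k_i(r+\gamma g)-k_i(g)=\chi(y-s)-\chi(y)$ with $s=v(1-1/w)u$. This is within $3s^2/m\le3v/m$ of $s\bar p$, and $|s\bar p-vu\bar p|\le3v/(2m)$.

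The two survival values thus differ by at most $17v/m=17/H$. They agree unless $-1<y<w+1$, which holds for at most $w+3\le4w$ cells. The squared norm is at most $(17/H)^2\cdot4w\cdot H/m=34^2\sigma/H^2$. ∎

**Proof of Theorem 4.** Let $\kappa=1-v$, and let $\mathcal G=\Pi_{\mathcal C}\widetilde{\mathcal R}$ with $c_t=\lambda$. Formula (3), which also holds for signed measures, becomes
$$\mathcal G\eta(x)=\sum_{t\ge0}v\kappa^t\,\mathbb E\big[J_{R_t}\eta(X_{t+1})\mid X_0=x\big].$$
By Jensen's inequality, (2) and stationarity, $\mathcal G$ is a contraction in $\|\cdot\|_d$ with factor $b=\sqrt{1-1/m}$.

Stationarity also gives $\mathbb E[e_ts_t^\top]=\mathbb E[\phi(X_0)\sum_t\kappa^ts_t^\top]$ at fixed $W$. The equilibrium $\eta^\star=\eta_{m,\lambda}$, which exists by Theorem 3(a), therefore satisfies $\eta^\star=\Pi_\phi\mathcal G\eta^\star$.

Let $U=K\eta^\pi$. The map $K$ acts on measures and $\Pi_\phi$ acts on states, so they commute. Lemma 11(2) gives $\|U-\Pi_\phi U\|_d^2\le3\varepsilon_\phi$. The Bellman equation for $\eta^\pi$ and Lemma 11(3) give, for every $x$,
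$$\|\Pi_{\mathcal C}\mathcal T^\pi U(x)-U(x)\|_2\le34\sqrt\sigma/H .$$
Since $\mathcal GU-U=\sum_t\kappa^tP^t(\Pi_{\mathcal C}\mathcal T^\pi U-U)$, where $P$ is the transition matrix, we obtain
$$\|\mathcal GU-U\|_d\le\frac{34\sqrt\sigma}{Hv}=\frac{34\sqrt\sigma}m=:\tau .$$
Put $E=\|\eta^\star-U\|_d$. By orthogonality and then convexity,
$$E^2=\|\Pi_\phi(\mathcal G\eta^\star-U)\|_d^2+\|\Pi_\phi U-U\|_d^2\le(bE+\tau)^2+3\varepsilon_\phi\le bE^2+\frac{\tau^2}{1-b}+3\varepsilon_\phi .$$
As $1-b\ge1/(2m)$, this gives $E^2\le6m\varepsilon_\phi+4\cdot34^2\sigma$. Finally, Lemma 11(1) gives
$$\|\eta^\star-\eta^\pi\|_d^2\le2E^2+4\sigma\le12m\varepsilon_\phi+10^4\sigma. \qquad∎$$

## D Proofs of Theorem 6 and Proposition 7

Below, $c$ and $C$ denote positive universal constants, which may change from line to line.

### D.1 Upper bound

First let $n=1$, and allow any $H>1$. For completeness we derive (1). The projections $\Pi_\phi$ and $\Pi_{\mathcal C}$ commute, so their product $\Pi$ is an orthogonal projection. Also $\eta_{m,0}=\Pi\mathcal T^\pi\eta_{m,0}$, and $\mathcal T^\pi$ is a $\sqrt\gamma$-contraction in $\|\cdot\|_d$. Hence
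$$\|\eta_{m,0}-\eta^\pi\|_d^2\le\gamma\|\eta_{m,0}-\eta^\pi\|_d^2+\varepsilon_\phi+\|\eta^\pi-\Pi_{\mathcal C}\eta^\pi\|_d^2 .$$
The last term is at most $H/m$, which gives (1).

If $\varepsilon\le H^{-1/2}$, take $\lambda=0$ and $m\ge H/\varepsilon$. The error is at most $2H\varepsilon$. If $\varepsilon>H^{-1/2}$, take $m=\lfloor(H/\varepsilon)^{2/3}\rfloor\in[1,H]$ in Theorem 4. The error is at most $CH^{2/3}\varepsilon^{1/3}$. In each case this is the smaller of the two terms, up to a constant.

For general $n\le H$, let $h=1/(1-\gamma^n)\le2H/n$. Consider the MRP with next state $X_n$, reward $(h/H)G_{0:n-1}\in[0,1]$ and discount $\gamma^n$. It has stationary distribution $d$ and horizon $h$. Its returns are the original returns multiplied by $h/H$, and squared Cramér distances scale by the same factor. Its categorical TD($\lambda$) fixed points are determined by $\mathcal L_n$. Applying the case $n=1$ and scaling back bounds the error by
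$$C\,\frac Hh\min\Big\{h\cdot\frac{h\varepsilon}H,\ h^{2/3}\Big(\frac{h\varepsilon}H\Big)^{1/3}\Big\}=C\min\{h\varepsilon,\ H^{2/3}\varepsilon^{1/3}\}.$$

### D.2 Lower bound

We construct two problems with the same $\mathcal L_n$, small feature errors, and well-separated return distributions.

**Construction.** Fix an integer $1\le\ell\le H$ and a number $a\in[0,1]$. Put
$$L=\lceil(n-1)/\ell\rceil+1,\qquad\sigma=\sqrt{\ell H}.$$
Then $L\ell\le n+2\ell\le3H$, and $L=n$ when $\ell=1$.

Time is divided into periods. Each period consists of $2L$ blocks of $\ell$ steps, numbered $0,\dots,2L-1$. The state is $(\tau,y)$, where $\tau$ is the position within the period and $y\in\{0,1\}^L$ is a register. The first step of block $j$ updates entry $j\bmod L$ of the register:

- if $j<L$, the entry is replaced by a fresh fair bit;
- if $j\ge L$, the entry is kept with probability $a$, and otherwise replaced by a fresh fair bit.

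Every step of the block pays the updated entry as its reward. The stationary distribution is uniform, and $\phi$ is the one-hot encoding of $\tau$. Call this problem $\mathcal M_a$.

The bits paid by the blocks are fair. They are independent, except that blocks $j$ and $j+L$ of the same period form a *pair* with correlation $a$. Any $n$ consecutive steps meet at most $L$ consecutive blocks, and so never meet both blocks of a pair. The feature path is a deterministic function of the initial $\tau$. Hence $\mathcal L_n$ is the same in $\mathcal M_a$ and $\mathcal M_0$.

From any state, consider the $\lceil H/(L\ell)\rceil$ periods after the current one. They contain at least $H/\ell$ pairs, which we call *early*. They end within $2H+4L\ell\le14H$ steps. Since $\gamma^H\ge1/4$ for $H\ge2$, each block of an early pair has total discount weight at least $c_0\ell$, where $c_0=4^{-14}$.

**The feature error is small.** Let $Z$ be the contribution to the return from all periods after the current one. It is independent of the register and of the rest of the current period.

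We use the Erdős–Littlewood–Offord inequality [23]: a sum of $M$ independent fair bits, with weights all at least $w>0$, falls in a given half-open interval of length $w$ with probability at most $M^{-1/2}$. Condition on all random draws except the first bit of each early pair. Up to a constant, $Z$ is then such a sum, with $M\ge H/\ell$ and $w=c_0\ell$. Therefore
$$Q:=\sup_z\mathbb P(z<Z\le z+2\ell)\le C\sqrt{\ell/H}.$$

Now change one register entry from $0$ to $1$, keeping all future random draws. The return changes from $V+Z$ to $V+\Gamma+Z$, where $(V,\Gamma)$ is independent of $Z$. The entry can affect only a block already in progress and one later block that keeps it, so $0\le\Gamma\le2\ell$. Let $p=\mathbb P(\Gamma\ne0)$. The difference of the two survival functions lies in $[0,pQ]$, and its integral is $\mathbb E\Gamma\le2\ell p$. Its squared $L^2$ norm is thus at most $2\ell Qp^2$.

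We have $p\le a$ for every entry, except possibly the entry of a block in progress. That exception does not occur when $\ell=1$. The projection $\Pi_\phi$ averages over the uniform register. Applying the Efron–Stein inequality at each $z$ and integrating gives
$$\varepsilon_\phi(\mathcal M_a)\le C_1\big(La^2+\mathbb I[\ell>1]\big)\frac{\ell\sigma}H \tag{6}$$
for a universal constant $C_1\ge1$. The same bound holds for $\mathcal M_0$.

**The return distributions are far apart.** Fix $\tau$, and let $\bar\eta^{\,a}_\tau$ be the return distribution of $\mathcal M_a$ averaged over the register. It is the law of $H/2+\sum_jw_j\xi_j$. Here $\xi_j=\pm1$ encodes the bit of the $j$-th remaining block, and $w_j$ is half of its remaining discount weight. Thus $w_j\le\ell/2$ and $\sum_jw_j^2\le\sigma^2/4$. The characteristic function of $\sum_jw_j\xi_j$ is
$$\varphi_a(\omega)=\prod_j\cos(\omega w_j)\prod_{\text{pairs }\{j,j'\}}\big(1-a\tan(\omega w_j)\tan(\omega w_{j'})\big).$$
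Let $0\le\omega\le1/\sigma$. Then $\omega w_j\le1/2$, so all factors lie in $[0,1]$. The first product equals $\varphi_0(\omega)$, and is at least $1-\omega^2\sum_jw_j^2/2\ge7/8$. The early pairs alone make the second product at most $\exp(-ac_0^2\omega^2\sigma^2/4)$. It follows that $\varphi_0(\omega)-\varphi_a(\omega)\ge c\,a\,\omega^2\sigma^2$. By Plancherel's identity,
$$\|\bar\eta^{\,a}_\tau-\bar\eta^{\,0}_\tau\|_2^2=\frac1{2\pi}\int_{\mathbb R}\frac{|\varphi_a(\omega)-\varphi_0(\omega)|^2}{\omega^2}\,d\omega\ \ge\ c\,a^2\sigma .$$

A method with memory $n$ makes the same predictions $\widehat\eta_\tau$ in both problems. By Jensen's inequality, its error in $\mathcal M_a$ is at least the average over $\tau$ of $\|\widehat\eta_\tau-\bar\eta^{\,a}_\tau\|_2^2$, and likewise in $\mathcal M_0$. So in one of the two problems its error is at least $c\,a^2\sigma$.

**Choice of parameters.** Let
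$$s=\frac1{4C_1}\min\Big\{\frac{H\varepsilon}n,\ H^{2/3}\varepsilon^{1/3}\Big\}\le H .$$

If $s\le\sqrt H$, take $\ell=1$ and $a^2=s/\sqrt H$. Then $a^2\sigma=s$, and (6) is at most $C_1ns/H\le\varepsilon$.

If $s>\sqrt H$, take $a=1$ and $\ell=\lfloor s^2/H\rfloor\in[1,H]$. Then $s/\sqrt2\le\sigma\le s$, and (6) is at most
$$C_1(n+3\ell)\frac sH\le C_1\Big(\frac{ns}H+\frac{3s^3}{H^2}\Big)\le\varepsilon .$$

In both cases $\mathcal E_n(H,\varepsilon)\ge cs$. This completes the proof of Theorem 6. ∎

### D.3 Proof of Proposition 7

Both problems have an observation $O_t\in\{\pm1\}$, features $(1,O_t)$ and reward $(1+O_t)/2$.

In the first, $Y_t\in\{\pm1\}$ is a symmetric Markov chain with $\mathbb E[Y_0Y_1]=\gamma$. The observation $O_t$ is $Y_t$, flipped independently with probability $1/(2H)$, and the state is $(Y_t,O_t)$. Then $\mathbb E[O_0O_t]=\gamma^{t+2}$ for $t\ge1$. Predicting as if $Y_t=O_t$ shows that $\varepsilon_\phi\le H/(2H)<1$.

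In the second, the state is $O_t$ itself, a symmetric Markov chain with $\mathbb E[O_0O_t]=\gamma^{3t}$. Here $\varepsilon_\phi=0$.

The law of $(O_0,O_1)$ is the same in both problems. Given $O_0$, their mean returns differ by
$$\frac12\sum_{t\ge1}(\gamma^{2t+2}-\gamma^{4t})=\frac{\gamma^6}{2(1-\gamma^4)}\ge\frac H{512}.$$
By Cauchy–Schwarz, the two return laws given $O_0$ have squared Cramér distance at least $H/512^2$. Jensen's inequality concludes the proof as in D.2. ∎

## E Proofs for Section 5

**Proof of Lemma 10.** The $t$-th term of $\overline{\mathcal R}$ has $\|\cdot\|_1$-norm $O(\gamma^t)$, so the operator is well defined on survival functions in $L^1[0,H]$. For a zero-mass $f$ and a polynomial $g$, write $f[g]=\int_0^Hg'S_f$. This equals $\int g\,df$ when $f$ is a measure, and a change of variables gives $((\mathrm b_{r,s})_\#f)[g]=f[g\circ\mathrm b_{r,s}]$.

Let $f_k=\overline{\mathcal R}^k\eta_0-\eta^\pi$. The TD errors of $\eta^\pi$ have conditional mean zero, so for $j\ge1$,
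$$f_{k+1}(x)[z^j]=f_k(x)[z^j]+\sum_{t\ge0}\gamma^{jt}\,\mathbb E\Big[f_k(X_{t+1})[(R_t+\gamma z)^j]-f_k(X_t)[z^j]\Big].$$
Suppose that $f_k$ annihilates polynomials of degree at most $k$ at every state. This is true for $k=0$. For $j\le k+1$ we then have $f_k(X_{t+1})[(R_t+\gamma z)^j]=\gamma^jf_k(X_{t+1})[z^j]$, and the right side telescopes to zero. ∎

**Proof of Theorem 9.** *Upper bound.* Let $j=\min\{k,\lfloor H\rfloor\}$. Apply $\overline{\mathcal R}$ with $c_t=1$ for $j$ sweeps. Then replace each entry by a probability distribution on $[0,H]$ with the same first $j$ moments. One exists by Lemma 10, and this step uses only the entry itself.

Jackson's theorem [24, Chapter 4] states that every 1-Lipschitz function on $[-1,1]$ is within $\pi/(2j+2)$, in the uniform norm, of a polynomial of degree at most $j$. After rescaling to $[0,H]$, Kantorovich duality bounds the $W_1$ error by $\pi H/(2(j+1))$. Now apply $\mathcal T^\pi$ for the remaining $k-j$ sweeps. Since $\gamma^{-j}\le4$, the final error is at most
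$$\gamma^{k-j}\frac{\pi H}{2(j+1)}\le2\pi\gamma^k\max\Big\{1,\frac H{k+1}\Big\}.$$

*Lower bound.* Let $\ell=\max\{1,\lfloor H/(k+1)\rfloor\}$. The MRP runs through blocks $0,\dots,k$ of $\ell$ steps each, and then enters an absorbing state with zero reward. The state records the clock and a parity bit $p$. Strictly inside block $i$, it also records a bit $u_i$.

For $i<k$, the first step of block $i$ draws $u_i$ as a fresh fair bit. In the last block, $u_k=p$. Each step of block $i$ pays $u_i\gamma^{(k-i)\ell}$, and at the end of the block $p$ is replaced by $p\oplus u_i$.

From clock $0$, the return is $q\sum_{i=0}^ku_i$, where $q=\gamma^{k\ell}\sum_{t<\ell}\gamma^t$. The sum $\sum_iu_i$ has the parity of the initial $p$. The two initial states thus have returns supported on the even and on the odd multiples of $q$, respectively. Their return distributions are at $W_1$ distance at least $q$.

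Let $\bar x$ be the state $x$ with $p$ flipped. We claim that, for $0\le j\le k$,
$$\theta_j(x)=\theta_j(\bar x)\qquad\text{whenever the clock of }x\text{ is at most }(k-j)\ell .$$
This holds for $j=0$. Assume it for some $j<k$, put $T=(k-j)\ell$, and let $x$ have clock at most $T-\ell$. We compare the laws of $(\theta_j(X_t),R_t,\theta_j(X_{t+1}))$ from $x$ and from $\bar x$, for each $t$ separately.

- Suppose the transition ends at clock at most $T$. Run both trajectories with the same fresh bits. Up to clock $T$ they receive the same rewards, and their states are flips of each other. By induction, the triples coincide.
- Suppose the transition starts at clock $T$ or later. The bit $u_{k-j-1}$ has not yet been drawn at $x$, so the parity at clock $T$ is uniform from both starting states. At that clock the state contains no other information. By the Markov property, the triples have the same law.

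All arguments of $F_j$ therefore agree at $x$ and $\bar x$, which proves the claim.

After $k$ sweeps the two initial states have the same output, so one of them has error at least $q/2$. If $k+1>H$, then $q=\gamma^k$. Otherwise $q\ge\ell\gamma^{(k+1)\ell}\ge\ell\gamma^H\ge H/(8(k+1))$. In both cases,
$$\frac q2\ge\frac1{16}\gamma^k\max\Big\{1,\frac H{k+1}\Big\}. \qquad∎$$
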